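# Tight query bounds for coherent sequential mixing at arbitrarily small spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunjko and Briegel showed that the coherent encodings of the stationary distributions of a slowly evolving sequence of reversible $N$-state Markov chains can be prepared with $\tilde O(N^{1/4}/\sqrt\delta)$ quantum walk steps per chain, where $\delta$ bounds the spectral gaps. We determine how far this can be improved when the cost is the number of calls to the Szegedy diffusion operators. Suppose that $\delta\le1/8$ is known, that consecutive encodings are at distance at most $\theta$, where $C/N\le\theta\le1$ for a large constant $C$, and that the last $w\ge1/\theta$ operators remain available. Then the optimal cost per step is

$$\tilde\Theta\left(\frac{(N/w)^{1/5}+(\theta N)^{1/6}}{\sqrt\delta}\right).$$

At constant fidelity between neighbors, the optimal exponent of $N$ is therefore $1/5$ with one stored operator and $1/6$ with unlimited storage. The protocol needs no knowledge of the stationary weights and passes only classical data between steps. The lower bound allows arbitrary quantum memory. It concerns coherent outputs, not classical samples.

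## I. INTRODUCTION

Many quantum walk algorithms start from the coherent encoding $|\pi\rangle=\sum_x\sqrt{\pi_x}|x\rangle$ of the stationary distribution of a reversible Markov chain [3, 4]. If the spectral gap is $\delta$, this state can be recognized with about $1/\sqrt\delta$ walk steps. Preparing it appears much harder [5], and the generic method costs a further factor $\sqrt N$.

Dunjko and Briegel [1] observed that context helps. Suppose that chains arrive one after another, that neighboring stationary distributions are close, and that a fresh output is due at every step. Samples from one step then give good starting points for the next, and $\sqrt N$ drops to $N^{1/4}$. Their protocol stores one old walk operator and a few classical samples. It outperforms classical mixing when $\delta\ll N^{-1/2}$, so small gaps are the regime of main interest.

In this work we find the optimal query cost of their task, up to logarithmic factors, for every gap $\delta\le1/8$. The answer depends on the distance $\theta$ between consecutive encodings, which we call the drift, and on the number $w$ of past operators that can still be called, which we call the look-back. Put

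$$r_*=\max\{(N/w)^{1/5},\ (\theta N)^{1/6}\}.\tag{1}$$

For $1/N\le\theta\le1$ and any $w\ge1$, we give a protocol making $\tilde O(r_*/\sqrt\delta)$ calls per step. For $C/N\le\theta\le1$ and $w\ge1/\theta$, we prove that $\Omega(r_*/\sqrt\delta)$ calls are necessary. In particular, a cost of $\tilde O(1/\sqrt\delta)$ for coherent outputs requires a drift of about $1/N$ or less.

The protocol replaces the single starting state of [1] by a large set of states. The difficulty is to collect this set when the gap is small. A new sample obtained by running the chain costs $1/\delta$, whereas we can afford only $1/\sqrt\delta$. We use a multiscale form of electric flow sampling instead. It may be slow on some chains, but we show that whenever it is slow, either the uniform superposition is a good starting state or the states being visited are correspondingly more useful.

Section II reviews related work and Section III collects our tools. Section IV gives the protocol and Section V the lower bound. A discussion follows in Section VI. The lemmas are proved in the Appendix.

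## II. RELATED WORK

Quantum annealing methods [5, 6] move one coherent encoding along a sequence and output it at the end. The problem with an output at every step is due to [1]. Its journal version, by Orsucci, Briegel and Dunjko [2], has the same upper bound, which is the best published one that we know of. Using [7], they also prove a lower bound of $\Omega(N^{1/4})$ reflections for algorithms that hold a constant number of copies and see the chain only through reflections about $|\pi\rangle$. They point out that the transition operator offers more than this. Our protocol exploits that extra power, and our lower bound permits it.

Growing a classical seed set before amplifying is an idea of Apers [8]. For the simple random walk on a graph with $m$ edges, he obtains cost $\tilde O(m^{1/3}\delta^{-1/3})$ using breadth-first search. He identifies the construction of seed sets as the obstacle for general Markov chains. Theorem 2 gives such a construction when stationary samples are available. A trade-off between preprocessing and sampling is known for spanning trees [9], and a similar balance between samples and reflections occurs in approximate counting [10].

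Electric flow sampling was introduced by Apers and Piddock [11], building on [12]; see also [13]. Identity (12) below is a version of their formula for its transition matrix. Our absorbing seeds are related to interpolated walks [14]. What we add is the random choice of scale, the inequality of Lemma 2(c), and the resulting seed construction.

The lower bound is a progress argument for state generation, in the spirit of [15]. It uses Zhandry's recording method [16], in the form for biased bits used by Hamoudi and Magniez [17].

## III. PRELIMINARIES

### A. Chains and calls

Chains are irreducible and reversible, on the states $\{0,\dots,N-1\}$. We write $P(x,y)$ for the probability of moving from $x$ to $y$. A diffusion operator is any unitary satisfying

$$U_P|x\rangle|0\rangle=|x\rangle\sum_y\sqrt{P(x,y)}\,|y\rangle .$$

A *call* is a controlled use of $U_P$ or $U_P^\dagger$. The Szegedy walk operator costs four calls. All operations that do not depend on the chains are free.

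Let $\Delta=P-I$, and let $L$ be the symmetric matrix with $L_{xy}=1_{x=y}-\sqrt{P(x,y)P(y,x)}$. Detailed balance gives

$$v_x=\sqrt{\pi_x}\,h(x)\quad\Longrightarrow\quad (Lv)_x=-\sqrt{\pi_x}\,(\Delta h)(x).\tag{2}$$

The kernel of $L$ is spanned by $|\pi\rangle$, and its other eigenvalues lie in $[\delta,2]$. Moreover $L=\nabla^\dagger\nabla$, where $\nabla=2^{-1/2}(I-\mathrm{SWAP})U_P(I\otimes|0\rangle)$.

Let $\tau$ be the least power of 4 with $\tau\ge1/\delta$, and let $\mathcal D=\{1,4,16,\dots,\tau\}$. Put $\Lambda=\lceil\log_2(4N\tau)\rceil$. We write $a\lesssim b$ if $a\le\Lambda^{O(1)}b$, with absolute constants. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### B. Reflections and amplification

We use two standard results.

* **Singular value thresholding [18].** Suppose that a constant multiple of a matrix is a block of a circuit making $O(1)$ calls, and that its nonzero singular values are at least $a$. Then controlled reflections about its range and its kernel can be implemented to error $\epsilon$ with $O(a^{-1}\log(1/\epsilon))$ calls.
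* **Fixed-point amplification [19].** Let $Q$ be a projector with $\|Q\psi\|\ge a$. One copy of $|\psi\rangle$ can be turned into $Q|\psi\rangle/\|Q\psi\|$, to error $\epsilon$, with $O(a^{-1}\log(1/\epsilon))$ controlled reflections about $|\psi\rangle$ and $Q$.

In particular, reflecting about $|\pi\rangle$ costs $\tilde O(\sqrt\tau)$ calls. We analyze the protocol as if these tools were exact. Their errors add, and they are used polynomially often, so the total error can be made small at logarithmic cost.

### C. Seeds

For $\sigma\in\mathcal D$, a set $A$ of states and a rate $0<\rho\le1$, define

$$Zv=\big(\nabla v,\ \ \sigma^{-1/2}v,\ \ \sqrt\rho\,1_Av\big).$$

We call the three orthogonal sectors of the target space *edge*, *ground* and *port*, with subscripts e, g and p. The spectrum of $Z^\dagger Z=L+1/\sigma+\rho1_A$ lies in $[1/\sigma,4]$. Hence the projector

$$\Pi_{\sigma,A,\rho}=Z(Z^\dagger Z)^{-1}Z^\dagger$$

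can be measured coherently with $\tilde O(\sqrt\sigma)$ calls.

A *seed* is a triple $(A,\rho,J)$ with $\emptyset\ne J\subseteq A$. Its *amplitude* is

$$\frac1{\sqrt{|J|}}\sum_{y\in J}b(y),\qquad b(y)={}_{\rm g}\langle\pi|\,\Pi_{\tau,A,\rho}\,|y\rangle_{\rm p}.$$

This is the amplitude with which the uniform port state on $J$ passes the measurement of $\Pi_{\tau,A,\rho}$ and becomes $|\pi\rangle_{\rm g}$. As in [1], we also use the uniform superposition over all states. We call it the *trivial seed*. Its amplitude is $f/\sqrt N$, where $f=\sum_x\sqrt{\pi_x}$.

Suppose that one seed in a list of $s$ seeds has amplitude at least $a$. Choosing the seed in uniform superposition and amplifying yields $|\pi\rangle$, in a product with the other registers, at cost

$$\tilde O(\sqrt{s\tau}/a).\tag{3}$$

To estimate amplitudes, consider the continuous-time walk with generator $\Delta$. It is *stopped* at rate $1/\tau$, and *absorbed* at rate $\rho$ while it is in $A$. Let $\phi_{A,\rho}(y)$ be the probability that the walk from $y$ is absorbed before it is stopped. Define

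$$\mathrm{cap}(A,\rho)=\sum_y\pi_y\phi_{A,\rho}(y),\qquad g(y)=\langle y|(L+1/\tau)^{-1}|y\rangle,\qquad q(y)=\frac{\tau\pi_y}{g(y)}.$$

Without absorption, $g(y)\in[1/2,\tau]$ is the mean time that the walk from $y$ spends at $y$, and $q(y)$ is the probability that a stationary walk visits $y$.

**Lemma 1.**

(a) *For $y\in A$, $b(y)=\sqrt{\tau\rho\pi_y}\,(1-\phi_{A,\rho}(y))\ge0$.*

(b) *The function $\rho\mapsto\mathrm{cap}(A,\rho)$ is concave, is at most $\rho\tau$, and satisfies $\rho\,\partial_\rho\mathrm{cap}(A,\rho)=\sum_{y\in A}b(y)^2$.*

(c) *The function $\phi_{A,\rho}$ is monotone and subadditive in $A$, and $\phi_{\{y\},\rho}(y)=\rho g(y)/(1+\rho g(y))$.*

## IV. THE PROTOCOL

An *$(N,\delta,\theta)$-sequence* is a sequence of $N$-state chains $P_1,P_2,\dots$ with spectral gaps at least $\delta$ and

$$\big\||\pi(t+1)\rangle-|\pi(t)\rangle\big\|\le\theta .$$

The parameters and the distribution $\pi(1)$ are known, so copies of $|\pi(1)\rangle$ are free. A protocol has *look-back* $w\in\{1,2,\dots,\infty\}$ and *cost* $T$ if, at each step $t$, it makes at most $T$ calls to operators $U_{P_{t'}}$ with $t-w\le t'\le t$, and then gives up an output register. The setting of [1] has $w=1$ and constant drift.

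**Theorem 1.** *Let $1/N\le\theta\le1$ and $w\ge1$. For every $H$ and $\epsilon>0$, there is a protocol with look-back $w$ and cost*

$$\frac{r_*}{\sqrt\delta}\ \mathrm{polylog}\frac{NH}{\delta\epsilon}$$

*whose first $H$ outputs, on any $(N,\delta,\theta)$-sequence, are jointly within trace distance $\epsilon$ of $\bigotimes_{t\le H}|\pi(t)\rangle$. Only classical data pass from one step to the next.*

We first show how to find a good seed for one chain. The states of the seed come from an auxiliary classical Markov chain, whose moves are made by the following quantum subroutine.

**Move$(y)$**

1. Draw $\sigma\in\mathcal D$ with probability proportional to $\sigma^{-1/2}$. Draw $1/\rho$ uniformly from $\mathcal D$.
2. Prepare $|y\rangle_{\rm p}$ and measure $\Pi_{\sigma,\{y\},\rho}$. If the measurement accepts, measure in the standard basis.
3. On an outcome $|x,z\rangle_{\rm e}$ or $|x\rangle_{\rm g}$, go to $x$. In every other case, stay at $y$.

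The probability of $\sigma$ lies between $\sigma^{-1/2}/2$ and $\sigma^{-1/2}$. A move therefore costs $\tilde O(1)$ calls in expectation.

For the analysis, we declare a move with a ground outcome to be a *tick* with probability $\sigma/(2\tau)$. An *excursion* is a string of moves up to and including the first tick. Its *sources* are the states from which its moves are made, counted with multiplicity.

**Lemma 2.**

(a) *From any state, a move is a tick with probability at most $1/\sqrt\tau$. The endpoint of an excursion from $x$ has law $\hat P(x,\cdot)$, where $\hat P=(I-\tau\Delta)^{-1}$.*

(b) *For any $A$ and $\rho$, an excursion from $x$ has a source $y$ with $\phi_{A,\rho}(y)\ge1/6$ with probability at most $6\phi_{A,\rho}(x)$.*

(c) *For an excursion started from $\pi$,*

$$\mathbb E\sum_{\text{sources }y}q(y)^{-1/2}\ \lesssim\ \sqrt\tau\,f .$$

Part (c) is the main estimate. When $f$ is large, the trivial seed is good. When $f$ is small, an excursion that is $a$ times longer than $\sqrt\tau$ has typical sources with $q(y)\gtrsim a^2/f^2$, which more than repays its length.

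Fix $1\le r\le N^{1/4}$. Put $K=N/r^4$, $j_{\max}=\lceil\log_2K\rceil$ and $\ell=C\Lambda$, for a large integer constant $C$. To *guess* means to choose uniformly at random.

**FindSeed$(r)$**

1. Measure a copy of $|\pi\rangle$, obtaining $x$.
2. Guess $j\in\{0,\dots,j_{\max}\}$. Put $F=2^j\sqrt\tau$ and $k=\lceil K/2^j\rceil$.
3. Perform $k$ independent runs from $x$, each with a number of moves guessed from $\{0,\dots,2\ell F-1\}$. Let $A$ be the set of their final states.
4. Guess $\rho\in\{4^{-i}:0\le i\le\ell\}$. With probability $1/2$, return $(A,\rho,A)$.
5. Otherwise, guess a power of two $s\le\max\{1,K/r^2\}$. On each of $s$ copies of $|\pi\rangle_{\rm g}$, measure $\Pi_{\tau,A,\rho}$ and, if it accepts, measure in the standard basis. Let $J$ be the set of port outcomes. Return $(A,\rho,J)$ if $J\neq\emptyset$.

**Lemma 3.** *If $f^2\le N/r^2$, then with probability $\gtrsim1$, FindSeed$(r)$ returns a seed of amplitude $\gtrsim1/r$.*

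**Theorem 2.** *Let $P$ be a reversible chain with gap at least $\delta$, and let $1\le r\le N^{1/4}$. With $\tilde O(N/(r^4\sqrt\delta))$ calls and $\tilde O(1+N/r^6)$ copies of $|\pi\rangle$, one can compute a classical list of seeds with the following property, except with probability $\epsilon$. The list allows any number of copies of $|\pi\rangle$ to be prepared, with $\tilde O(r/\sqrt\delta)$ calls each.*

*Proof.* FindSeed makes at most $2\ell Fk\le6\ell K\sqrt\tau$ moves, so its expected cost is $\tilde O(K\sqrt\tau)$. Abort it when it exceeds this bound by a suitable polylogarithmic factor. By Markov's inequality, at least half of the success probability in Lemma 3 remains. Repeat it $\Lambda^{O(1)}\log(1/\epsilon)$ times, and add the trivial seed, which covers the case $f^2>N/r^2$. Now apply (3). ∎

This computation consists of separate experiments. Each makes $\tilde O(\sqrt\tau)$ calls, uses at most one copy of $|\pi\rangle$, and leaves only a classical result.

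**The protocol**

Put $r=r_*$ and $B=\lceil N/(2r^5)\rceil$. Block $i\ge0$ consists of the $B$ steps starting at $t_i=1+iB$.

1. To obtain a copy of $|\pi(t)\rangle$ during block $i\ge1$, prepare $|\pi(t_{i-1})\rangle$ from the stored list for $P_{t_{i-1}}$. Transport it to time $t$ by fixed-point amplification, in hops of at most $\lfloor1/\theta\rfloor$ steps. In block 0, start from a free copy of $|\pi(1)\rangle$ instead.
2. At each step $t$, output a copy of $|\pi(t)\rangle$ obtained in this way.
3. During block $i$, compute the list of Theorem 2 for $P_{t_i}$, using item 1 to supply the copies. Spread the experiments evenly, by cost, over the block.

### A. Protocol analysis

We have $1\le r\le N^{1/5}$, so Theorem 2 applies. Since $N/r^5\le w$, the oldest operator in use is at most $2B-1\le w$ steps old.

The two ends of a hop are at distance at most 1, so their overlap is at least $1/2$. A hop thus costs $\tilde O(\sqrt\tau)$ calls. A transport has $O(1+\theta B)$ hops, which is $O(r)$ because $\theta N\le r^6$. Item 1 therefore costs $\tilde O(r\sqrt\tau)$ calls per copy.

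The total cost of item 3 in one block is

$$\tilde O\Big(\sqrt\tau\,\big[N/r^4+r(1+N/r^6)\big]\Big)=\tilde O(Br\sqrt\tau).$$

Each experiment, including the preparation of its copy, costs $\tilde O(r\sqrt\tau)$. The experiments can therefore be scheduled at $\tilde O(r\sqrt\tau)$ calls per step without interrupting any of them.

Give each list failure probability $\epsilon/(2H)$. When no list fails, each output is made by a separate circuit from classical data, so the outputs form the required product state. Allowing a total error of $\epsilon/2$ in the tools of Section III B proves Theorem 1. ∎

## V. THE LOWER BOUND

**Theorem 3.** *There are constants $c,C>0$ such that the following holds for $\delta\le1/8$, $C/N\le\theta\le1$ and $w\ge1/\theta$. Suppose that a protocol has look-back $w$ and cost $T$, and that on every $(N,\delta,\theta)$-sequence its outputs $\varrho_t$ satisfy $\langle\pi(t)|\varrho_t|\pi(t)\rangle\ge1/2$ for all $t\le N^2$. Then*

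$$T\ge c\,r_*/\sqrt\delta .$$

*The protocol may keep arbitrary quantum memory, and may choose in superposition which available operator to call.*

**Corollary.** *Let $\delta\le1/8$, and fix a lower bound $\eta\in(0,1)$ on the fidelity of consecutive encodings, as in [1]. The optimal cost is $\tilde\Theta(N^{1/5}/\sqrt\delta)$ for $w=1$, and $\tilde\Theta(N^{1/6}/\sqrt\delta)$ for all $w\ge N^{1/6}$.*

For the lower bounds, choose a constant $\theta$ small enough to ensure fidelity $\eta$, and enlarge $w$ to $\lceil1/\theta\rceil$ if necessary. For the upper bounds, run the protocol with $\theta=1$. Its hops are then single steps, and any constant overlap suffices.

### A. The hard sequences

Set

$$n=\lfloor r_*\rfloor,\quad p=n^{-2},\quad \mu=Np/2,\quad d=Np^2/2,\quad \lambda=\sqrt{2\delta},\quad m=\lceil C_1/\theta\rceil,$$

where $C_1$ is a large constant. By taking $C$ large in the theorem, we may assume that $n$ and $N$ exceed any given constant and that $m\le N$. Also $d\ge N^{1/5}/2$.

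Take disjoint *layers* of vertices $V_0,\dots,V_n$. Even layers are labeled bijectively by the first $\lfloor N/2\rfloor$ states, and odd layers by the others. Any two consecutive layers are thus identified with the state space.

Attach a variable $\xi_y$ to each vertex, and a variable $\xi_{xy}=\xi_{yx}$ to each pair of distinct vertices. Variables involving a vertex of $V_0$ equal the constant $\sqrt p$. The others are independent bits with mean $p$. Define

$$|S_j\rangle=\mu^{-1/2}\sum_{y\in V_j}\xi_y|y\rangle .$$

The first chain is a fixed chain of gap 1 whose encoding is within $\theta/4$ of the uniform state on $V_0$. It is followed by *phases* $j=0,\dots,n-1$ of $m$ steps each, so there are fewer than $N^2$ steps in all.

Phase $j$ uses $V_j\cup V_{j+1}$. An angle $\alpha$ starts at 0 and advances by $1/m$ of a right angle per step. Let $a_y=\cos\alpha$ on $V_j$ and $a_y=\sin\alpha$ on $V_{j+1}$. For a small $\varepsilon_0>0$, put $\nu_y=a_y\xi_y+\varepsilon_0$ and

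$$E=d^{-1/2}\sum_{x\ne y}\nu_y\,\xi_{xy}\,|x,y\rangle\langle x,x|,\qquad U=e^{\lambda(E-E^\dagger)}\,\mathrm{COPY}.\tag{4}$$

Here COPY is a fixed unitary taking $|x,0\rangle$ to $|x,x\rangle$.

**Lemma 4.** *With probability at least $0.9$ over the bits, the following holds. For all sufficiently small $\varepsilon_0$, these are diffusion operators of an $(N,\delta,\theta)$-sequence. As $\varepsilon_0\to0$, the encoding at angle $\alpha$ in phase $j$ tends to a vector within $1/10$ of $\cos\alpha|S_j\rangle+\sin\alpha|S_{j+1}\rangle$.*

The protocol makes finitely many calls, so its guarantee passes to the limit. From now on $\varepsilon_0=0$. The operators (4) are unitary for all values of the bits, so we may run the protocol on all of them.

### B. A progress measure

Purify the protocol, retaining its output registers. Hold each random bit in a qubit, with orthonormal basis

$$|\hat0\rangle=\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle,\qquad|\hat1\rangle=-\sqrt p\,|0\rangle+\sqrt{1-p}\,|1\rangle .$$

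Each such qubit starts in $|\hat0\rangle$. A bit $\xi$ becomes the operator $|1\rangle\langle1|$, and

$$|\langle\hat u'|\xi|\hat u\rangle|\le p^{(2-u-u')/2}.\tag{5}$$

A basis state is described by its *record*, the set of variables in state $|\hat1\rangle$. We view the entries of a record as marks on vertices and as edges of a graph on all the vertices. A connected component is *saturated* if all its vertices are marked. We use the following observables, which are diagonal in this basis.

* $\Phi$ is the sum, over saturated components, of the least layer index in the component.
* $I_j$ is the number of isolated marked vertices in $V_j$. Thus $\Phi\ge\sum_jjI_j$.
* $R_j$ is the number of entries involving a vertex of $V_j$.
* $R_{\ge j}$ is the number of entries involving a vertex in a layer of index at least $j$.

The dominant effect of a call is to attach or remove a marked leaf. This moves a saturated component by at most one layer and creates no new one. A coherent output, on the other hand, requires an isolated mark. The next two lemmas make this precise.

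**Lemma 5.** *Let $E$ belong to phase $j$, and let $\Theta$ be $\Phi$ or any $R_{\ge i}$. For every vector $\Psi$,*

$$\|[\Theta,E]\Psi\|^2\le C\langle\Psi|\,(1+R_{\ge j}/d)\,|\Psi\rangle .$$

**Lemma 6.** *Let $j\ge1$, and let $\Psi$ be a unit vector with $\langle R_j\rangle\le d$. For any $m\le N$ output registers, indexed by $t$,*

$$\sum_t\big\|\langle S_j|_t\Psi\big\|^2\le C\big(\langle I_j\rangle+mp\big).$$

### C. Proof of Theorem 3

Put $h=\min\{n,\lceil w/m\rceil\}$. During phase $j$, only operators from phases $j-h,\dots,j$ are available, apart from the fixed first one.

Up to free gates, a call is an evolution of duration $\lambda$ with generator $\mathsf E-\mathsf E^\dagger$. Here $\mathsf E$ is a direct sum, over a control register, of $0$ and the available operators $\pm E$. During this evolution, $\langle\Theta\rangle$ changes at rate $2\,\mathrm{Re}\langle[\Theta,\mathsf E]\rangle$. By Lemma 5, the rates of change of $\langle\Phi\rangle$ and of every $\langle R_{\ge i}\rangle$ are at most

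$$C_2\sqrt{1+\langle R_{\ge j-h}\rangle/d}\tag{6}$$

in absolute value, for a constant $C_2$. Free gates change none of these expectations.

Suppose first that

$$2C_2\,\lambda T\,m(h+2)<d.\tag{7}$$

We claim that $\langle R_{\ge j-h}\rangle<d$ at all times, where $j$ is the current phase. This quantity starts at zero, varies continuously during calls, and cannot increase when $j$ advances. Consider the first time that it reaches $d$. Until then, all rates (6) are at most $2C_2$. Also, $R_{\ge j-h}$ is zero before phase $j-h-1$ begins. It has therefore grown for a duration of at most $\lambda Tm(h+2)$, which contradicts (7).

The claim has two consequences for the final state $\Psi$. First,

$$\langle\Phi\rangle\le2C_2\,\lambda T\,nm.\tag{8}$$

Second, $\langle R_j\rangle\le d$ for every $j$. Indeed, this holds at the end of phase $\min\{j+h,n-1\}$, and no later call involves $V_j$.

Now take a step $t$ of phase $j\ge1$. For bits as in Lemma 4, the output guarantee and the Cauchy–Schwarz inequality give

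$$\langle S_j|\varrho_t|S_j\rangle+\langle S_{j+1}|\varrho_t|S_{j+1}\rangle\ge(2^{-1/2}-0.1)^2>0.36 .$$

Averaging over all bits gives $\|\langle S_j|_t\Psi\|^2+\|\langle S_{j+1}|_t\Psi\|^2\ge1/4$. Sum over the steps of the phase and apply Lemma 6. Since $p$ is small, $\langle I_j+I_{j+1}\rangle\ge cm$. Hence

$$\langle\Phi\rangle\ge\frac12\sum_{j=1}^{n-1}j\,\langle I_j+I_{j+1}\rangle\ge c\,n^2m .$$

Together with (8), this gives $\lambda T\ge cn$.

Suppose instead that (7) fails. Since $w\ge1/\theta$, we have $m(h+2)\le C\min\{n/\theta,w\}$. Therefore

$$\lambda T\ge c\max\Big\{\frac{\theta N}{n^5},\ \frac N{wn^4}\Big\}\ge cn,$$

by (1). In both cases $T\ge cr_*/\sqrt\delta$. ∎

## VI. DISCUSSION

The two terms in (1) have a simple meaning. In units of $1/\sqrt\delta$, a seed that delivers copies at price $r$ costs $N/r^4$ to build. It must therefore serve for $N/r^5$ steps. It expires after $w$ steps, when its operator is lost, or after $r/\theta$ steps, when transport becomes more expensive than preparation. Theorem 3 shows that in its range no other strategy gains more than logarithmic factors, even with quantum memory.

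Our results have several limits. We count calls only, and making the other operations cheap would require coherent read access to the stored seeds. The lower bound does not cover classical outputs, or richer access to the chains, such as explicitly known stationary weights. For $w\ll1/\theta$ our bounds do not match. Finally, like [1], we assume that a lower bound on the gaps is known.

## VII. APPENDIX

### Proof of Lemma 1

Write $\phi=\phi_{A,\rho}$ and $e=1-\phi$. First-step analysis gives $(1/\tau+\rho1_A-\Delta)e=1/\tau$, or equivalently

$$(1/\tau-\Delta)\phi=\rho1_Ae\ge0.\tag{9}$$

Let $G=(L+1/\tau+\rho1_A)^{-1}$. By (2), $\langle y|G|\pi\rangle=\tau\sqrt{\pi_y}\,e(y)$. For $y\in A$, the ground component of $\Pi_{\tau,A,\rho}|y\rangle_{\rm p}$ is $\sqrt{\rho/\tau}\,G|y\rangle$. This proves (a).

Next, $\mathrm{cap}(A,\rho)=1-\langle\pi|G|\pi\rangle/\tau$, which vanishes at $\rho=0$. Its derivative is

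$$\langle\pi|G1_AG|\pi\rangle/\tau=\tau\sum_{y\in A}\pi_ye(y)^2 .$$

This is at most $\tau$ and is nonincreasing in $\rho$, which proves (b).

Finally, $\phi(y)=1-\mathbb E_y\exp(-\rho T_A)$, where $T_A$ is the time that the walk without absorption spends in $A$ before it is stopped. This is monotone and subadditive in $A$. From $y$, the time $T_{\{y\}}$ is exponential with mean $g(y)$, which gives the formula in (c). ∎

### Proof of Lemma 2

*The law of a move.* Fix $y$, $\sigma$ and $\rho$. Put

$$v=(L+1/\sigma)^{-1}|y\rangle,\qquad\kappa=\frac\rho{(1+\rho v_y)^2},\qquad h(x)=\frac{v_x}{\sqrt{\pi_x}} .$$

The entries of $v$ are nonnegative, and $1/2\le v_y\le g(y)$. The rank-one update formula gives $\Pi_{\sigma,\{y\},\rho}|y\rangle_{\rm p}=\sqrt\kappa\,Zv$. The ground outcome $x$ therefore has probability

$$\kappa v_x^2/\sigma.\tag{10}$$

The edge outcomes with first entry $x$ have total probability

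$$\frac{\kappa\pi_x}2\sum_zP(x,z)\big(h(x)-h(z)\big)^2=\kappa\pi_x\Big[\tfrac12\Delta(h^2)-h\Delta h\Big](x).$$

By (2), $-\pi_xh(x)\Delta h(x)=v_y1_{x=y}-v_x^2/\sigma$. Using detailed balance in the first term, the edge probability becomes

$$\frac\kappa2\sum_zv_z^2\Delta(z,x)+\kappa v_y1_{x=y}-\frac{\kappa v_x^2}\sigma.\tag{11}$$

The sum of (10) and (11) over $x$ is $\kappa v_y$. With the remaining probability, the chain stays at $y$.

Define the nonnegative matrix $M(y,z)=\mathbb E_{\sigma,\rho}[\kappa v_z^2/2]$. We have shown that a move has kernel $I+M\Delta$. By (10), ticks have kernel $M/\tau$. Moves that are not ticks thus have kernel

$$Q_0=I-M(1/\tau-\Delta).\tag{12}$$

*Part (a).* The probability of a tick is at most $\sum_{\sigma\in\mathcal D}\sigma^{-1/2}\sigma/(2\tau)\le1/\sqrt\tau$. It is positive from every state. Hence $V=(I-Q_0)^{-1}$ exists, and $V(x,y)$ is the expected multiplicity of the source $y$ in an excursion from $x$. By (12), $VM=\tau\hat P$. The endpoint has kernel $VM/\tau=\hat P$.

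*Part (b).* Equations (9) and (12) give $Q_0\phi_{A,\rho}\le\phi_{A,\rho}$. The value of $\phi_{A,\rho}$ along an excursion, set to zero after the tick, is thus a nonnegative supermartingale. The maximal inequality gives the claim.

*Part (c).* Apply the row vector $\pi VM=\tau\pi$ to the function $z\mapsto\pi_z^{-1/2}$:

$$\sum_y(\pi V)(y)\sum_z\frac{M(y,z)}{\sqrt{\pi_z}}=\tau f .$$

It suffices to show that the inner sum is $\gtrsim\sqrt{g(y)/\pi_y}=\sqrt{\tau/q(y)}$.

For each $a\in[0,2]$, some $\sigma\in\mathcal D$ satisfies $(a+1/\tau)/4\le1/\sigma\le a+1/\tau$. Hence

$$\sum_{\sigma\in\mathcal D}\frac1{\sigma(a+1/\sigma)^2}\ge\frac1{16(a+1/\tau)} .$$

Apply this to the spectrum of $L$ and take the $(y,y)$ entry. It follows that some scale $\sigma$ has $\|v\|^2\gtrsim\sigma g(y)$.

For this scale, some allowed $\rho$ has $\rho v_y\in[1/2,2]$, and then $\kappa\ge2/(9g(y))$. The pair $(\sigma,\rho)$ is drawn with probability $\gtrsim\sigma^{-1/2}$. Since $\sum_zv_z\sqrt{\pi_z}=\sigma\sqrt{\pi_y}$, the Cauchy–Schwarz inequality gives

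$$\sum_z\frac{v_z^2}{\sqrt{\pi_z}}\ge\frac{\big(\sum_zv_z^{3/2}\big)^2}{\sigma\sqrt{\pi_y}}\ge\frac{\|v\|^3}{\sigma\sqrt{\pi_y}} .$$

The inner sum is therefore

$$\gtrsim\ \frac1{\sqrt\sigma}\cdot\frac1{g(y)}\cdot\frac{(\sigma g(y))^{3/2}}{\sigma\sqrt{\pi_y}}=\sqrt{\frac{g(y)}{\pi_y}}.\qquad∎$$

### Proof of Lemma 3

*Step 1: choosing the length.* Consider an infinite run from $x\sim\pi$. Its excursions form a stationary sequence, by Lemma 2(a). Define the *level* of an excursion as the least $j\ge0$ such that it has at most $2^j\sqrt\tau$ moves, truncated at $j_{\max}$.

Let $X_1$ be the largest level among excursions $1,\dots,\ell$, and $X_2$ the largest among excursions $\ell+1,\dots,2\ell$. These integers lie in $[0,j_{\max}]$ and have the same mean. Hence $\Pr[X_2\ge X_1]\ge1/(j_{\max}+1)$.

It follows that there are $j$ and $i\in(\ell,2\ell]$ for which the following event has probability $p_1\gtrsim1$: excursion $i$ has level $j$, and no earlier excursion has a larger level. If $j=j_{\max}$, then $k=1$, and we replace $i$ by 1. By stationarity, the event still has probability at least $p_1$. We condition on FindSeed guessing this $j$.

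On this event, the excursions before $i$ have at most $F$ moves each. Excursion $i$ has at least $p_1F/4$ moves, except with probability $p_1/4$. This is automatic for $j\ge1$, and follows from the tick bound in Lemma 2(a) for $j=0$. By Lemma 2(c) and Markov's inequality, its sum of $q(y)^{-1/2}$ is $\lesssim\sqrt\tau f$, except with a further probability $p_1/4$.

So with probability at least $p_1/2$, there are $\gtrsim F$ sources of excursion $i$, among the first $2\ell F$ sources of the run, with $q(y)\ge q_0$. Here $q_0\gtrsim4^j/f^2$ is a fixed threshold. The hypothesis on $f$ gives

$$kq_0\gtrsim K/f^2\ge r^{-2}.\tag{13}$$

Each state $y$ has $\rho_0g(y)\in[1/2,2]$ for some $1/\rho_0\in\mathcal D$. Call a run *good* if it has exactly $i-1$ ticks and its final state $y$ satisfies $q(y)\ge q_0$ and $\rho_0g(y)\in[1/2,2]$. By pigeonhole, we can fix $\rho_0$ so that a run is good with probability $p_0\ge(\ell\Lambda)^{-O(1)}$, with absolute constants.

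*Step 2: separating the runs.* Put $\gamma=p_0/24$. Let $y_a$ be the final state of run $a$, and $A_{-a}$ the set of final states of the other runs. Call run $a$ *shadowed* if it has exactly $i-1$ ticks and

$$\mathrm{cap}(A_{-a},\rho_0)\le\gamma,\qquad\phi_{A_{-a},\rho_0}(y_a)\ge1/6 .$$

For $k=1$, no run is shadowed. Otherwise $i>\ell$. The kernel $\hat P$ is reversible, with nontrivial eigenvalues in $[0,1/2]$. So $\hat P^{\,i-1}(x,\cdot)$ is within total variation distance $2^{-\ell}/\sqrt{\pi_x}$ of $\pi$.

Given $x$, run $a$ is independent of $A_{-a}$. Apply Lemma 2(b) to its $i$th excursion and average over $x$. This shows that it is shadowed with probability at most $6\gamma+2^{-\ell}\sqrt N$. This is at most $p_0/2$ if the constant in $\ell$ is large enough.

The expected fraction of good, unshadowed runs is thus at least $p_0/2$. With probability at least $p_0/4$, there are at least $p_0k/4$ such runs. Fix such an outcome.

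*Step 3: small capacity.* Suppose that $\mathrm{cap}(A,\rho_0)\le\gamma$. Every good, unshadowed run then has $\phi_{A_{-a},\rho_0}(y_a)<1/6$. By Lemma 1(c), it also has $\phi_{\{y_a\},\rho_0}(y_a)\in[1/3,2/3]$. Monotonicity shows that $y_a\notin A_{-a}$, so these final states are distinct. Subadditivity gives $\phi_{A,\rho_0}(y_a)\le5/6$.

Lemma 1(a) now gives $b(y_a)\ge\sqrt{q_0/2}/6$, and all other $b(y)$ are nonnegative. By (13), the seed $(A,\rho_0,A)$ has amplitude $\gtrsim\sqrt{kq_0}\gtrsim1/r$. It is returned with probability $\gtrsim1$.

*Step 4: large capacity.* Suppose that $\mathrm{cap}(A,\rho_0)>\gamma$. For our choice of $\ell$, Lemma 1(b) gives $\mathrm{cap}(A,4^{-\ell})\le\gamma/2$. It also gives

$$\mathrm{cap}(A,4\rho)-\mathrm{cap}(A,\rho)\le3\|b\|^2,$$

with $b$ evaluated at rate $\rho$. Telescoping shows that some allowed $\rho$ has $\|b\|^2\ge\gamma/(6\ell)\gtrsim1$.

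Entries with $b(y)^2<\|b\|^2/(2k)$ carry at most half of $\|b\|^2$. The others fall into $O(\Lambda)$ dyadic classes. So there are $J^*\subseteq A$ and $\beta\le1$ such that $b(y)^2\ge\beta$ on $J^*$ and $|J^*|\beta\gtrsim1$. In particular $\beta\gtrsim1/K$.

Let $s$ be the largest power of two that is at most both $1/\beta$ and $\max\{1,K/r^2\}$. Then $s\beta\gtrsim r^{-2}$. With probability $\gtrsim1$, FindSeed reaches item 5 with these values of $\rho$ and $s$.

Each copy yields the port $y$ with probability $b(y)^2$. Each $y\in J^*$ therefore enters $J$ with probability at least $s\beta/2$, and $\mathbb E|J\cap J^*|\gtrsim s$. Since $|J|\le s$, we have $|J\cap J^*|\gtrsim s$ with probability $\gtrsim1$. The amplitude is then $\gtrsim\sqrt{s\beta}\gtrsim1/r$. ∎

### Proof of Lemma 4

Let $\chi$ be a small absolute constant. For large $N$, the following hold with probability at least $0.9$, simultaneously for all $j$ and all vertices $x$.

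1. $\sum_{y\in V_j}\xi_y^2=(1\pm\chi)\mu$.
2. $\sum_{y\in V_j\setminus\{x\}}\xi_y^2\xi_{xy}^2=(1\pm\chi)d$.
3. The matrix $W$ on $V_j\cup V_{j+1}$, with zero diagonal and other entries $\xi_x\xi_y(\xi_{xy}^2-p)$, has norm at most $\chi d$.

Items 1 and 2 are Chernoff bounds. For item 3, condition on vertex bits satisfying item 1. Then $W$ is a sum of independent centered symmetric matrices of norm at most 1, whose second moments sum to a matrix of norm at most $3d$. The matrix Bernstein inequality [20] bounds $\Pr[\|W\|\ge a]$ by $2N\exp(-a^2/(6d+2a/3))$. There are polynomially many events and $d\ge N^{1/5}/2$, so a union bound suffices.

*The chains.* Put

$$\beta_x^2=d^{-1}\sum_{y\ne x}\nu_y^2\xi_{xy}^2,\qquad\zeta_x=\frac{\lambda\beta_x}{\sin(\lambda\beta_x)}\ge1 .$$

At $\varepsilon_0=0$, item 2 gives $\beta_x^2=1\pm\chi$. Also $\lambda\le1/2$. The exponential in (4) rotates $|x,x\rangle$ by the angle $\lambda\beta_x$ toward $E|x,x\rangle/\beta_x$. Thus $U$ is a diffusion operator for

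$$P(x,x)=\cos^2(\lambda\beta_x)\ge\tfrac12,\qquad P(x,y)=\frac{\lambda^2\nu_y^2\xi_{xy}^2}{d\,\zeta_x^2}\quad(y\ne x).$$

This chain is reversible with respect to $\pi_x\propto\zeta_x^2\nu_x^2$, which has full support when $\varepsilon_0>0$. Its eigenvalues are nonnegative.

*The gap.* At $\varepsilon_0=0$, put $z_x=\nu_x/\zeta_x$ and $\Gamma=\mathrm{diag}(a_x/\zeta_x)$. Then

$$L=\mathrm{diag}\big(\sin^2(\lambda\beta_x)\big)-\frac{\lambda^2}d\Big[p\,zz^{\mathsf T}-p\,\mathrm{diag}(z_x^2)+\Gamma W\Gamma\Big].$$

On the orthogonal complement of $z$, this quadratic form is at least $\min_x\sin^2(\lambda\beta_x)-\chi\lambda^2>0.8\lambda^2$. The same bound holds for the second smallest eigenvalue of $L$. By continuity, the gap is at least $\lambda^2/2=\delta$ for small $\varepsilon_0>0$. A positive gap and full support imply irreducibility.

*The drift.* The limiting encoding is the normalization of

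$$\psi_\alpha=\mu^{-1/2}\sum_x\zeta_xa_x\xi_x|x\rangle .$$

We have $\beta_x^2=b_x\cos^2\alpha+b'_x\sin^2\alpha$, with $b_x,b'_x=1\pm\chi$ independent of $\alpha$. So $\zeta_x$ is $O(1)$-Lipschitz in $\alpha$, and equals $(1+O(\chi))\lambda/\sin\lambda$. By item 1, the normalized vector is also $O(1)$-Lipschitz, and is within $O(\chi)\le1/10$ of $\cos\alpha|S_j\rangle+\sin\alpha|S_{j+1}\rangle$.

At a right angle, the vector of phase $j$ equals the initial vector of phase $j+1$. The initial vector of phase 0 is uniform on $V_0$. For large $C_1$, consecutive limiting encodings are therefore within $\theta/2$. The drift is at most $\theta$ for small $\varepsilon_0$. ∎

### Proof of Lemma 5

Expand $E$ in the record basis. Terms that leave the record unchanged commute with $\Theta$. Split the others into $O(1)$ pieces, according to the cases below and to the old and new values of the variables involved.

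Within a piece, the output $(x,y,\text{new record})$ determines the input. Distinct basis vectors thus have orthogonal images. The same is true of the commutator with $\Theta$, which multiplies each coefficient by the change in $\Theta$. It is therefore enough to bound, for a fixed $x$ and a fixed record, this change and the *weight* of the piece, meaning the sum of its squared coefficients over $y$.

Every term changes $R_{\ge i}$ by at most 2. It changes $\Phi$ by at most $2n$, since it affects only the components of $x$ and $y$.

Suppose that $x$ or $y$ lies in $V_0$. The record can change only if $x\in V_0$, $y\in V_1$, and the mark of $y$ is toggled. The squared coefficient is at most $p^2/d=2/N$, so the weight is at most 2. The component of $y$ has least layer 1, so $\Phi$ changes by at most 1.

Otherwise, let $u\ne u'\in\{0,1\}^2$ be the old and new values for the pair $(\xi_y,\xi_{xy})$. By (5), the squared coefficient is at most $(2/N)\,p^{2-|u|-|u'|}$. The cases are as follows.

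| Case | Choices of $y$ | Weight | Change in $\Phi$ |
|---|---|---|---|
| $u=00$, $u'=11$, $y$ meets no edge | $\le N$ | $\le2$ | $\le1$ |
| $u=00$, $u'=11$, $y$ meets an edge | $\le2R_{\ge j}$ | $\le4R_{\ge j}/N$ | $\le2n$ |
| $u=00$, $u'\in\{01,10\}$ | $\le N$ | $\le2p$ | $\le2n$ |
| $u\ne00$ | $\le R_{\ge j}$ | $\le R_{\ge j}/\mu$ | $\le2n$ |

In the first row, an unmarked isolated vertex becomes a marked leaf attached to $x$. This does not affect whether the component of $x$ is saturated, and it lowers the least layer of that component by at most one. The last row uses $|u|+|u'|\le3$.

Summing the pieces gives

$$\|[\Theta,E]\Psi\|^2\le C\langle\Psi|\,(1+n^2p+n^2R_{\ge j}/\mu)\,|\Psi\rangle .$$

Finally, $n^2p=1$ and $n^2/\mu=1/d$. ∎

### Proof of Lemma 6

Split $\langle S_j|_t=\mu^{-1/2}\sum_{y\in V_j}\langle y|_t\,\xi_y$ according to the old and new mark of $y$. Suppose that a part has coefficient at most $a$, and that at most $k$ values of $y$ can lead to a given new record. By the Cauchy–Schwarz inequality, its squared norm on $\Psi$ is at most $a^2\langle k\rangle$, where $k$ is bounded in terms of the old record. This gives the following bounds.

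* If $y$ stays unmarked, then $a^2=p^2/\mu$ and $k\le N$. The bound is $2p$.
* If $y$ ends marked, then $a^2\le1/\mu$ and $k\le R_j+1$. The bound is $(d+1)/\mu\le2p$ for each of these two parts.
* If $y$ loses its mark and meets an edge, then $a^2\le p/\mu$ and $k\le2R_j$. The bound is $2p^2$.

These parts contribute $O(mp)$ in total.

The remaining part is $\sqrt{2(1-p)/N}\,A_t$, where $A_t=\sum_y\langle y|_t\,D_y$. Here $D_y$ deletes the mark of $y$ if $y$ is isolated and marked, and is zero otherwise.

Fix the number $I\ge1$ of isolated marks in $V_j$, and fix all other entries of the record. Each $A_t^\dagger A_t$ preserves this sector. Let $Y\subseteq V_j$ be the set of vertices meeting no edge. Represent the $I$-element subsets of $Y$ by normalized symmetric tensors in $(\mathbb C^Y)^{\otimes I}$. Then $D_y=\sqrt I\,\langle y|_\circ$, where $\circ$ denotes the first tensor factor. Hence

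$$A_t=\sqrt I\,\langle\Omega|_{t\circ},\qquad|\Omega\rangle=\sum_{y\in Y}|y,y\rangle .$$

We finish with the standard monogamy bound for maximally entangled states. The block Gram matrix of the $m$ maps $|\Omega\rangle_{t\circ}$ has diagonal blocks of norm $|Y|$ and off-diagonal blocks of norm at most 1. Therefore $\big\|\sum_t|\Omega\rangle\langle\Omega|_{t\circ}\big\|\le N+m\le2N$. It follows that $\sum_t\|A_t\Psi\|^2\le2N\langle I_j\rangle$, so the remaining part contributes at most $4\langle I_j\rangle$. Combining the $O(1)$ parts proves the lemma. ∎
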